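# How many semimetrics can cross-validation compare? Sharp thresholds for asymptotic optimality in nonparametric functional regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Timmermans, Delsol and von Sachs proved that leave-one-out cross-validation selects the bandwidth and the semimetric of a functional kernel estimator optimally, when the errors have moments of all orders and the number of candidates is polynomial in the sample size $n$. We find the exact order of the logarithm of the largest admissible number of candidates when the errors have $p\ge2$ moments and the best risk is at least of order $n^{-\rho}$, $0<\rho<1$. We assume independent observations, a bounded regression operator and a conditional variance bounded above and below. Small ball probabilities must be of the same order at all centres and much larger than $(\log n)/n$. Up to an explicit threshold, the mean integrated square error at the selected parameter is almost surely equivalent to the best one. Beyond it, this fails for some distribution and some families of semimetrics. For $p>2$ the threshold has three regimes, and in the middle one it does not depend on $\rho$. In particular, a finite variance suffices in the original theorem, and its polynomial bound on the number of candidates is then optimal.

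*Keywords:* functional data, nonparametric regression, semimetric, cross-validation, heavy tails, asymptotic optimality

## 1. Introduction

Kernel prediction from curves depends on a bandwidth and on a semimetric [2]. Tuning the semimetric quickly produces very large sets of candidates. The Bagidis semimetric used by Timmermans, Delsol and von Sachs [1] has one weight for each of the $N$ ranks of a wavelet expansion, so that switching ranks on and off already gives $2^N$ possibilities.

Theorem 2 of [1] shows that leave-one-out cross-validation is asymptotically optimal for this choice. It extends results of Härdle and Marron [3], Rachdi and Vieu [4] and Ait-Saïdi et al. [5]. It needs polynomially many candidates, bounded conditional moments of every order, a Lipschitz kernel and a covering condition. It also needs the local oscillation of the regression operator to be controlled by the integrated bias.

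Other works relate moments to the size of a family. In fixed design, Li [6] uses $4k$ moments and a condition of the form $\sum_H(nR_H)^{-k}\to0$ on the risks $R_H$, which is again polynomial. The oracle inequalities of van der Vaart et al. [7] and Conn and Li [8] allow very large families, but they concern multi-fold cross-validation and a benchmark trained on part of the sample. Han and Wellner [9] and Kuchibhotla and Patra [10] study how heavy tails affect the rate of least squares over a fixed class of functions.

We give necessary and sufficient growth conditions for the conclusion of [1] to hold throughout a class of models. The criterion, the risk and the mode of convergence are those of [1]. The Lipschitz and covering conditions are removed, and the problem is solved both with and without the oscillation condition. The thresholds are exact, including their logarithmic factors.

Section 2 fixes the notation. Section 3 states the two theorems and outlines their proofs. Section 4 draws consequences for the choice of a semimetric. Complete proofs are in Appendix A.

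## 2. Statistical framework

### 2.1. The model and the estimator

Let $\chi$ be a random element of a measurable space $\mathcal F$, with law $P$, and let
$$Y=r(\chi)+\epsilon,\qquad \mathbb E(\epsilon\mid\chi)=0,\qquad \sigma^2(x)=\mathbb E(\epsilon^2\mid\chi=x).$$
A parameter $H$ specifies a bandwidth $h$ and a semimetric $d_H$. We write $K_H(x,y)=K(d_H(x,y)/h)$ and assume that this function is jointly measurable with values in $[0,1]$. With the convention $0/0=0$, the estimator is
$$\hat r_H(x)=\frac{\sum_{i=1}^nY_iK_H(x,\chi_i)}{\sum_{i=1}^nK_H(x,\chi_i)} .$$

### 2.2. The risk and the cross-validation criterion

Fix a measurable weight $W:\mathcal F\to[0,1]$ with $\int W\,dP>0$, and put $\mathcal W=\{W>0\}$. Let $\hat r_H^{-i}$ be the estimator computed without observation $i$. Define
$$MISE(H)=\mathbb E\int(\hat r_H-r)^2W\,dP,\qquad CV(H)=\frac1n\sum_{i=1}^n\big(Y_i-\hat r_H^{-i}(\chi_i)\big)^2W(\chi_i).$$
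Let $H^*$ and $H^{CV}$ be any minimizers of these two functions over a finite, nonrandom set $\mathcal H_n$.

## 3. The main results

### 3.1. Asymptotic optimality of the cross-validated parameter

In the following conditions, the positive constants $c,C$ do not depend on $n$ or on $H\in\mathcal H_n$.

**About the dataset.** The pairs $(\chi_i,Y_i)_{i\le n}$ are the first $n$ terms of one sequence of independent copies of $(\chi,Y)$.

**About the regression operator and the errors.** For all $x$,
$$|r(x)|\le C,\qquad c\le\sigma^2(x)\le C.\tag{3.1}$$

**About the kernel.** There is $\Phi_H\in(0,1]$ such that, for all $x\in\mathcal W$ and almost all $y\in\mathcal F$,
$$c\Phi_H\le\int K_H^2(x,\cdot)\,dP\le\int K_H(x,\cdot)\,dP\le C\Phi_H,\qquad \int_{\mathcal W}K_H(\cdot,y)\,dP\le C\Phi_H.\tag{3.2}$$

**About the number of neighbours.** With $m_H=n\Phi_H$,
$$\min_{H\in\mathcal H_n}m_H/\log n\to\infty.\tag{3.3}$$

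**About the best risk.** For some $\rho\in(0,1)$,
$$MISE(H^*)\ge cn^{-\rho}.\tag{3.4}$$

**About the bias.** This condition is assumed only where it is mentioned. For $x\in\mathcal W$, let
$$B_H(x)=\frac{\int K_H(x,y)(r(y)-r(x))\,dP(y)}{\int K_H(x,y)\,dP(y)}.$$
Put $B_H=0$ elsewhere and $b_H=\int B_H^2W\,dP$. The condition is
$$|r(x)-r(y)|^2\le C(b_H+1/m_H)\quad\text{whenever }x\in\mathcal W\text{ and }K_H(x,y)>0.\tag{3.5}$$

For a real number $p\ge2$, put $a=(p-2)/(2p-2)$ and define
$$\ell_n=\begin{cases}n^{1-\rho p/(p-2)}\log n&\text{if }p>2,\ \rho\le a,\\ (n\log n)^a&\text{if }p>2,\ \rho>a,\\ \log n&\text{if }p=2,\end{cases}\qquad\quad \ell_n'=n^{1-\rho p/(p-1)}\log n .$$
Let $M_n\ge2$ be integers. We consider three settings.

| Setting | Assumption on the model | Growth condition |
|---|---|---|
| (a) | $\mathbb E\lvert\epsilon\rvert^p<\infty$ | $\log M_n=O(\min(\ell_n,\ell'_n))$ |
| (b) | $\mathbb E\lvert\epsilon\rvert^p<\infty$ and (3.5) | $\log M_n=O(\ell_n)$ and $\log M_n=o(n^{1-\rho})$ |
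| (c) | $\epsilon$ bounded | $\log M_n=o(n^{1-\rho})$ |

**Theorem 1.** *Assume (3.1)–(3.4) and $\#\mathcal H_n\le M_n$. If the model assumption and the growth condition of one of the settings (a), (b), (c) hold, then*
$$\frac{MISE(H^{CV})}{MISE(H^*)}\longrightarrow1\quad a.s.$$

The proof is in Appendix A.1. It has to overcome two difficulties.

First, $\log\#\mathcal H_n$ may be much larger than $m_H$. The denominators of the estimators then need not converge uniformly, as they do in [1]. For each candidate we discard a small set of validation terms, chosen from the curves alone (Lemmas 4–6). Since these terms are nonnegative, a lower bound on $CV(H)$ survives. An upper bound is needed only at $H^*$. This step uses decoupling by random splitting [11] and a trimming of high degrees similar to that used for sparse random graphs [12].

Second, the remaining terms are linear and quadratic forms in heavy-tailed errors. We bound them within a class of matrices that is stable under triangular truncation and under $A\mapsto A^\top A$ (Lemma 7). The predictable variation of one form is then controlled by another form of the same class, so Freedman's inequality [13] can be iterated. The iteration is in the spirit of the inductive martingale method of Kim and Vu [14].

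### 3.2. Necessity of the growth conditions

**Theorem 2.** *Fix $p\ge2$, $\rho\in(0,1)$ and one of the settings (a), (b), (c). Suppose that the integers $M_n\ge2$ violate its growth condition. Then there are a distribution of $(\chi,Y)$, not depending on $n$, and sets $\mathcal H_n$ with $\#\mathcal H_n\le M_n$, which satisfy (3.1)–(3.4) and the model assumption of that setting, and for which*
$$\limsup_{n\to\infty}\frac{MISE(H^{CV})}{MISE(H^*)}>1\quad a.s.$$
*One can take $\mathcal F$ compact in $L^2[0,1]$, $W=1$, and $\epsilon$ symmetric and independent of $\chi$. One can also arrange that $MISE(H^*)\asymp n^{-\rho}$ and $n^{c-1}\le\Phi_H\le n^{-c}$ for some $c>0$ and all large $n$.*

The proof is in Appendix A.2. Among many useless semimetrics, one happens to place the largest positive errors next to each other, so that they predict one another. This gives $\ell_n$. Among many biased semimetrics, one happens to have its bias aligned with the largest errors. This gives $\ell'_n$.

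## 4. Applications and discussions

### 4.1. Comparison with the earlier theorem

Condition (3.2) corresponds to condition (3.16) of [1]. For symmetric semimetrics, its last inequality follows from the upper bound in (3.16) at the centre $y$. That bound is stated in [1] on the support of $W$, but it is used at all centres in inequality (A.24) there. The distinction disappears when $\chi$ lies almost surely in this support.

With this reading, the hypotheses of [1, Theorem 2] imply those of setting (b) with $p=2$. Their (3.18) gives (3.3), and their (3.23) gives (3.5). Their bound $\Phi_H\le Cn^{-\gamma}$ gives (3.4) with $\rho=1-\gamma$, by Lemma 3 below. Hence:

- Only the second conditional moment is needed in that theorem. Under that assumption, no superpolynomial bound on $\#\mathcal H_n$ is admissible.
- If all moments are kept, setting (a) with $p$ large allows $\#\mathcal H_n\le\exp(n^{\gamma'})$ for every $\gamma'<\gamma$, with no oscillation condition.

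### 4.2. The three regimes

For $p>2$, the threshold of setting (a) is, for large $n$,
$$\min(\ell_n,\ell_n')=\begin{cases}n^{1-\rho p/(p-2)}\log n,&\rho\le a,\\ (n\log n)^{a},&a<\rho\le1/2,\\ n^{1-\rho p/(p-1)}\log n,&\rho>1/2.\end{cases}$$
It tends to zero when $\rho>1-1/p$. Two candidates can then defeat cross-validation, so the oscillation condition cannot simply be dropped in that range. The same exponent $1-1/p$ appears in the squared rate for least squares over small classes [10, Corollary 3.1].

### 4.3. Selecting the ranks of Bagidis

Suppose that the bandwidth and the balance parameter of Bagidis range over nonrandom grids of polynomial size, and that there are $N_n$ ranks. Searching all on/off patterns gives $\log\#\mathcal H_n=O(N_n+\log n)$. Searching those with at most $K_0$ active ranks gives $O(K_0\log N_n+\log n)$. Provided (3.1)–(3.4) hold, the search is optimal when this quantity satisfies the bound below.

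| | $\rho=1/4$ | $\rho=1/2$ | $\rho=2/3$ |
|---|---|---|---|
| two moments | $O(\log n)$ | $O(\log n)$ | $O(\log n)$, under (3.5) |
| four moments | $O(n^{1/2}\log n)$ | $O((n\log n)^{1/3})$ | $O(n^{1/9}\log n)$ |
| bounded errors | $o(n^{3/4})$ | $o(n^{1/2})$ | $o(n^{1/3})$ |

Theorem 2 concerns the worst family of semimetrics. A particular family, such as Bagidis, may tolerate more candidates.

## Conclusion

Under (3.1)–(3.4), the number of semimetrics that leave-one-out cross-validation can always compare optimally is determined by the moments of the errors and the order of the best risk. Theorems 1 and 2 give the exact growth conditions. They keep the homogeneity condition (3.2) of earlier work, and they do not cover semimetrics estimated from the same sample.

## Appendix A. Proofs

The constants $c,C$ may change from line to line. They depend on the auxiliary parameters $\theta,\eta,\delta,N$ only when a subscript says so. Throughout, $n$ is large and $D=n^{1-\rho}$.

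Besides Hoeffding's inequality and the usual binomial tail bounds, we use two classical inequalities. If $(S_j)$ is a martingale with $S_0=0$, increments bounded by $\beta$ and predictable variation $\langle S\rangle$, then [13]
$$\mathbb P(|S_n|\ge t,\ \langle S\rangle_n\le v)\le2\exp\Big\{-\frac t{2\beta}\log\Big(1+\frac{\beta t}v\Big)\Big\}.\tag{A.1}$$
If the $Z_i\in[0,\beta]$ are independent and $\sum\mathbb EZ_i\le\mu$, Chernoff's bound gives
$$\mathbb P\Big(\sum Z_i\ge t\Big)\le(e\mu/t)^{t/\beta}.\tag{A.2}$$
We also use Schur's test: a matrix whose absolute row and column sums are at most $C$ has operator norm at most $C$.

### Appendix A.1. Proof of Theorem 1

Put $L=\log(n\,\#\mathcal H_n)$. In all three settings $L=o(D)$. A statement holds *uniformly* if, almost surely, it holds for all large $n$ simultaneously for all $H\in\mathcal H_n$. By the Borel–Cantelli lemma, it is enough that it fails with probability $O(e^{-3L})$ for each $H$.

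We usually drop the index $H$, and we write $W_i,B_i,\sigma_i$ for values at $\chi_i$. Define
$$q(x,y)=\frac{\mathbf 1_{\mathcal W}(x)K_H(x,y)}{\int K_H(x,\cdot)\,dP},\qquad z(x)=\frac1n\int q^2(x,y)\sigma^2(y)\,dP(y),$$
$$\psi_1=q-\mathbf 1_{\mathcal W}(x),\qquad\psi_2=q\cdot(r(y)-r(x)-B(x)),\qquad\psi_3=\Phi q^2\sigma^2(y)-mz(x).$$
By (3.1) and (3.2), each $\psi\in\{\psi_1,\psi_2,\psi_3\}$ satisfies
$$\int\psi(x,\cdot)\,dP=0,\qquad|\psi|\le C/\Phi,\qquad\int|\psi(x,\cdot)|\,dP+\int|\psi(\cdot,y)|\,dP\le C.\tag{A.3}$$
For $S\subset\{1,\dots,n\}$, let $g^S(x)=n^{-1}\sum_{j\in S}\psi(x,\chi_j)$. By (A.3) and (A.1), for $0<\theta\le1$,
$$\mathbb E\,g^S(x)^2\le C|S|/(nm),\qquad\mathbb P(|g^S(x)|>\theta)\le2e^{-c\theta^2m}.\tag{A.4}$$
Finally, put
$$v=\frac1n\iint W(x)\psi_2^2(x,y)\,dP(y)\,dP(x),\qquad R=R_H=b+v+\int Wz\,dP.$$

**Lemma 3.** *Under (3.1)–(3.3), $R_H\asymp b_H+1/m_H$ and $\max_H|MISE(H)/R_H-1|\to0$.*

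*Proof.* We have $v\le C/m$, and $z\asymp1/m$ on $\mathcal W$. This gives the first claim.

Fix $x\in\mathcal W$ and put
$$f=\frac1n\sum_jq(x,\chi_j),\qquad g=\frac1n\sum_j\psi_2(x,\chi_j),\qquad\hat z=\frac1{n^2}\sum_jq^2(x,\chi_j)\sigma_j^2.$$
Given the curves, the mean square error at $x$ is at most $C$. When $f>0$ it equals $(B+g/f)^2+\hat z/f^2$.

Choose $\theta_n\to0$ with $\theta_n^2\min_Hm_H/\log n\to\infty$. If $|f-1|\le\theta_n$, this error differs from $(B+g)^2+\hat z$ by at most $C\theta_n(B^2+g^2+\hat z)$. By (A.4), the complementary event has probability at most $n^{-10}$, and both quantities are always at most $Cn^2$. Take expectations and integrate against $W\,dP$, noting that $\int W\,\mathbb E\{(B+g)^2+\hat z\}\,dP=R$. □

With (3.4), it follows that
$$nR\ge c\max(D,n/m),\qquad R\le C,\qquad L+n/m^2=o(nR).\tag{A.5}$$

**Lemma 4.** *Let $\Gamma:\mathcal F\times\mathbb R\to[0,C]$ be measurable, with $\sqrt{\Gamma(x,\cdot)}$ $C$-Lipschitz. For disjoint sets of indices $I$ and $S$, put*
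$$\Sigma=\sum_{i\in I}\Gamma(\chi_i,g^S(\chi_i)),\qquad\mu_S=n\,\mathbb E\int\Gamma(x,g^S(x))\,dP(x).$$
*Then, for $|\lambda|\le c$,*
$$\log\mathbb Ee^{\lambda\Sigma}\le\lambda|I|\mu_S/n+C\lambda^2(\mu_S+1+n/m^2).$$

*Proof.* Let $Z=n\int\Gamma(x,g^S(x))\,dP$, and let $Z^{(j)}$ be the same quantity with $j$ removed from $S$. We have
$$|\Gamma(x,t+u)-\Gamma(x,t)|\le C|u|\min\{1,\sqrt{\Gamma(x,t)}+|u|\}.$$
Hence (A.3) gives $|Z-Z^{(j)}|\le C$. With the Cauchy–Schwarz inequality it also gives
$$(Z-Z^{(j)})^2\le C\int|\psi(x,\chi_j)|\,\{\Gamma(x,g^{S\setminus\{j\}}(x))+m^{-2}\}\,dP(x).$$
The average of the right side over $\chi_j$ is at most $C(Z^{(j)}/n+m^{-2})$.

Consider the positive martingale $Z_j=\mathbb E(Z\mid\chi_1,\dots,\chi_j)+1+n/m^2$. Its $j$th increment is unchanged if $Z$ is replaced by $Z-Z^{(j)}$. So this increment is bounded by $C$. Since $Z^{(j)}\le Z+C$, its conditional variance is at most $CZ_{j-1}/n$. Therefore, for $|\lambda|\le1$,
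$$\mathbb E(e^{\lambda Z_j}\mid\chi_1,\dots,\chi_{j-1})\le\exp\{(\lambda+C\lambda^2/n)Z_{j-1}\}.$$
For $|\lambda|\le c$, the first $n$ iterates of $\lambda\mapsto\lambda+C\lambda^2/n$ stay in $[\lambda,\lambda+4C\lambda^2]$. Thus $\log\mathbb Ee^{\lambda Z}\le\lambda\mu_S+C\lambda^2Z_0$.

Given $(\chi_j)_{j\in S}$, the terms of $\Sigma$ are independent, lie in $[0,C]$ and have mean $Z/n$. The conditional expectation of $e^{\lambda\Sigma}$ is therefore at most $\exp\{(\lambda+C\lambda^2)|I|Z/n\}$. Apply the previous bound. □

Write $g_i^S=g^{S\setminus\{i\}}(\chi_i)$ and $g_i=g_i^{\{1,\dots,n\}}$. Let $[t]$ be the projection of $t$ on $[-1,1]$.

**Lemma 5.** *Fix $\theta\in(0,1)$. The following hold uniformly.*

1. *For each of the three kernels $\psi$, the number of $i$ with $|g_i|>\theta$ is at most $C_\theta(L+n/m^2)$. It is zero if $m\ge C_\theta L$.*
2. *For $\psi=\psi_2$, we have $\sum_i[g_i]^2\le CnR$ and $\sum_iW_i(B_i+[g_i])^2=n(b+v)+o(nR)$.*

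*Proof.* Suppose that $\Gamma_0(t+t')\le\Gamma(t)+\Gamma(t')$, with $\Gamma$ as in Lemma 4. Let $S$ be a uniformly random subset of a set of indices $I$. We have $g_i^I=g_i^S+g_i^{I\setminus S}$, and $g_i^S$ does not depend on whether $i\in S$. Hence
$$\sum_{i\in I}\Gamma_0(g_i^I)\le2\,\mathbb E_S\sum_{i\in I}\Gamma(g_i^S)=4\,\mathbb E_S\sum_{i\in I\setminus S}\Gamma(g^S(\chi_i)).$$
Put $\mu=\max_{S\subset I}\mu_S$. Jensen's inequality and Lemma 4 give, for $0\le\lambda\le c$,
$$\log\mathbb E\exp\Big\{\lambda\sum_{i\in I}\Gamma_0(g_i^I)\Big\}\le4\lambda|I|\mu/n+C\lambda^2(\mu+1+n/m^2).\tag{A.6}$$

For part 1, take $I=\{1,\dots,n\}$, $\Gamma_0(t)=\mathbf 1\{|t|>\theta\}$ and $\Gamma(t)=\min\{1,(4|t|/\theta-1)_+\}^2$. The constants in (A.6) now depend on $\theta$. By (A.4) and (3.3), $\mu\le1$, and Markov's inequality gives the bound on the count. If $m\ge C_\theta L$, apply (A.4) conditionally on $\chi_i$ and take a union bound over $i$.

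For part 2, fix an integer $N$ and split the indices into $N$ blocks $I$ of size at most $2n/N$. Take $\Gamma_0(t)=[t]^2$ and $\Gamma=2\Gamma_0$. Then $\mu\le CnR/N$ by (A.4). With $\lambda=c/N^2$, (A.6) shows that $\sum_{i\in I}[g_i^I]^2\le CnR/N^2$, except with probability $e^{-cnR/N^4}\le e^{-3L}$. So, uniformly,
$$\sum_I\sum_{i\in I}[g_i^I]^2\le CnR/N.\tag{A.7}$$
The case $N=1$ is the first claim.

Next apply Lemma 4 with $S=I^c$ and $\Gamma(x,t)=W(x)(B(x)+[t])^2$. By (A.4) and $|g^S|\le Cn$, the projection changes $\mu_S$ by $o(1)$. Thus $\mu_S=nb+|S|v+o(1)$. Taking $\lambda=\pm c/N^2$ and summing over the blocks gives, uniformly,
$$\sum_I\sum_{i\in I}W_i(B_i+[g_i^{I^c}])^2=n(b+v)+O(nR/N).$$
Also $|[g_i]-[g_i^{I^c}]|\le2|[g_i^I]|$. By (A.7) and the Cauchy–Schwarz inequality, replacing $g_i^{I^c}$ by $g_i$ changes the sum by $O(nR/\sqrt N)$. Since $N$ is arbitrary, the second claim follows. □

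**Lemma 6.** *Uniformly, one can delete at most $6L$ indices, and none if $m\ge12L$, so that the remaining indices $i$ satisfy $\sum_iq(\chi_i,\chi_j)\le Cn$ for every $j\le n$. The deleted set depends only on the curves.*

*Proof.* For $1\le j,l\le n$, let $E_{jl}=\{x\in\mathcal W:K_H(x,\chi_j)>l/n\}$. As long as some $E_{jl}$ contains more than $e^2nP(E_{jl})+m$ remaining curves, take the first such set and delete their indices. We have
$$\mathbf 1_{\mathcal W}K_H(\cdot,\chi_j)\le\frac1n+\frac1n\sum_l\mathbf 1_{E_{jl}},\qquad\frac1n\sum_lP(E_{jl})\le C\Phi.$$
At the end, the remaining indices therefore satisfy $\sum_i\mathbf 1_{\mathcal W}(\chi_i)K_H(\chi_i,\chi_j)\le Cm$. This gives the bound on $q$.

Suppose that the procedure takes $t\ge1$ steps and deletes at least $u$ indices. Consider the list of the $t$ pairs $(j,l)$ used, and the union $E$ of their sets. Then $E$ contains at least
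$$\nu=\max\{u,\ e^2nP(E)+tm\}-t$$
curves whose indices are not among these $j$. For a fixed list, condition on the corresponding $\chi_j$. Since $\nu\ge e^2nP(E)$, (A.2) bounds the probability of this event by $e^{-\nu}\le e^{-(u+tm)/2+t}$. By (3.3), the sum over all lists is at most
$$e^{-u/2}\sum_{t\ge1}(n^2e^{1-m/2})^t\le e^{-u/2-m/4}.$$
Take $u=6L$, or $u=0$ when $m\ge12L$. □

We now turn to the errors. Let $\kappa_0=1-\rho p/(p-2)$ if $\rho\le a$, and $\kappa_0=a$ otherwise. Put
$$\kappa=\min\{\kappa_0,\,1-\rho p/(p-1)\}\ \text{ in setting (a)},\qquad\kappa=\min\{\kappa_0,\,1-\rho\}\ \text{ in setting (b)}.$$
Then $0\le\kappa\le1-\rho$. In (a), nonnegativity follows from the growth condition and $M_n\ge2$. Define
$$k=n^\kappa,\qquad T=(n/k)^{1/p},\qquad s=D/(kT).$$
We have $L=O(k\log n)$, and substitution gives
$$s=T\ \text{ if }\rho\le a,\qquad kT\le\sqrt n\ \text{ and }\ s\ge D/\sqrt n\ \text{ if }\rho>a.\tag{A.8}$$
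Moreover $s\ge1$ in (a), and $s\ge\sqrt{D/n}$ in (b). In setting (c), put instead $s=T=\max(1,\|\epsilon\|_\infty)$.

Let $\mathcal A$ be the class of $n\times n$ matrices with $|A_{ij}|\le D/n$ and with absolute row and column sums at most one. It is stable under symmetrization, under replacing entries by zero and under $A\mapsto A^\top A$. Write $\boldsymbol\epsilon=(\epsilon_1,\dots,\epsilon_n)^\top$.

**Lemma 7.** *Let $A_H\in\mathcal A$ and $u_H\in\mathbb R^n$ depend only on the curves, with $\|u_H\|_\infty\le s$ and $\|u_H\|_2^2\le D$. Then, uniformly,*
$$u_H^\top\boldsymbol\epsilon=o(D),\qquad\boldsymbol\epsilon^\top A_H\boldsymbol\epsilon=\sum_i(A_H)_{ii}\sigma_i^2+o(D).$$

*Proof.* Fix $\eta\in(0,1)$. Let $\mathbb P'$ be the conditional probability given the curves.

*Truncation.* In settings (a) and (b), let $\tau=\delta T$, with $\delta\in(0,1)$ chosen below. Put
$$\xi_i=\epsilon_i\mathbf 1\{|\epsilon_i|\le\tau/2\}-\mathbb E(\epsilon_i\mathbf 1\{|\epsilon_i|\le\tau/2\}\mid\chi_i),\qquad\omega=\boldsymbol\epsilon-\xi.$$
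Since $\tau\to\infty$, the strong law shows that $\sum_i|\epsilon_i|^p\mathbf 1\{|\epsilon_i|>\tau/2\}=o(n)$ a.s. The same holds for the sum of the conditional expectations of these terms. As $n=kT^p$, we get
$$\|\omega\|_1=o(kT),\qquad\|\omega\|_2^2=o(kT^2)=o(n)\quad a.s.\tag{A.9}$$
In setting (c), take $\tau=T$, $\xi=\boldsymbol\epsilon$ and $\omega=0$.

Under $\mathbb P'$, the $\xi_i$ are independent and centred, bounded by $\tau$, with variances at most $C$. With $C_1=\mathbb E\epsilon^2+1$, the event $\mathcal E=\{\|\xi\|_2^2\le C_1n\}$ holds for all large $n$ a.s. Put
$$\Lambda=\frac D{\tau s}\log(1+\tau s).$$
We shall use $\log(1+cx)\ge c\log(1+x)$ for $0<c\le1$.

*Linear forms.* By (A.1),
$$\mathbb P'(|u_H^\top\xi|>\eta D)\le2e^{-c_\eta\Lambda}.\tag{A.10}$$
For every $A\in\mathcal A$ we also have
$$\mathbb P'(\|A\xi\|_\infty>s)\le2ne^{-c\Lambda}.\tag{A.11}$$
Indeed, the event is empty if $s=T$. Otherwise, apply (A.1) to each coordinate, with increments at most $\tau D/n$ and variance at most $CD/n$. Then use $sn/D\ge D/s$, from (A.8).

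*Quadratic forms.* Let
$$Q(A)=\sum_{i\ne j}A_{ij}\xi_i\xi_j,\qquad\alpha(t)=\sup_{A\in\mathcal A}\mathbb P'(|Q(A)|>t,\ \mathcal E).$$
Given $A\in\mathcal A$, let $\tilde A$ be the strictly lower triangular part of $(A+A^\top)/2$, and let $w=\tilde A\xi$. Then $Q(A)=2\sum_i\xi_iw_i$, where $w_i$ depends only on $\xi_1,\dots,\xi_{i-1}$. On $\mathcal E$,
$$\|w\|_2^2\le Q(\tilde A^\top\tilde A)+C_1D.$$
Let $t\ge\eta D$. The martingale with increments $\xi_iw_i\mathbf 1\{|w_i|\le s\}$ has increments bounded by $\tau s$. On $\mathcal E\cap\{|Q(\tilde A^\top\tilde A)|\le2t\}$, its predictable variation is at most $C_\eta t$. Both $\tilde A$ and $\tilde A^\top\tilde A$ belong to $\mathcal A$. So (A.1) and (A.11) give
$$\alpha(t)\le\alpha(2t)+4ne^{-c_\eta\Lambda}.$$
By Schur's test, $\alpha(t)=0$ for $t\ge C_1n$. After $O(\log n)$ iterations,
$$\alpha(\eta D)\le n^2e^{-c_\eta\Lambda}.\tag{A.12}$$

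*Choice of $\delta$.* In (a) and (b), $\tau s=\delta D/k$. If $\kappa<1-\rho$, then $\Lambda\sim(1-\rho-\kappa)\delta^{-1}k\log n$. If $\kappa=1-\rho$, or in setting (c), then $\Lambda\ge cD$. In every case, a small fixed $\delta$ ensures $c_\eta\Lambda\ge5L$ for large $n$.

Let $A^0$ be $(A_H+A_H^\top)/2$ with its diagonal removed. By (A.10)–(A.12), uniformly,
$$|u_H^\top\xi|\le\eta D,\qquad|\xi^\top A^0\xi|\le\eta D,\qquad\|A^0\xi\|_\infty\le s.$$

*Large errors.* By (A.9), $|u_H^\top\omega|+|\omega^\top A^0\xi|\le2s\|\omega\|_1=o(D)$. By (A.8) and (A.9),
$$|\omega^\top A^0\omega|\le\min\{\|\omega\|_2^2,\ (D/n)\|\omega\|_1^2\}=o(D).$$

*Diagonal.* It remains to bound $\sum_i(A_H)_{ii}(\epsilon_i^2-\sigma_i^2)$. For fixed $U$, write $\epsilon_i^2=\min(\epsilon_i^2,U)+(\epsilon_i^2-U)_+$ and centre both parts conditionally. By Hoeffding's inequality, the first part contributes at most $\eta D$, except with probability $2e^{-2\eta^2n/U^2}\le e^{-3L}$. By the strong law, the second contributes at most $D\{2\mathbb E(\epsilon^2-U)_++o(1)\}$, for all $H$ at once. Let $U\to\infty$ and $\eta\to0$ along sequences. □

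**Lemma 8.** *Let $\Delta_H$ be sets of indices depending only on the curves. Suppose that $|\Delta_H|\le C(L+n/m_H^2)$, and that $\Delta_H=\emptyset$ when $m_H\ge CL$. Then $\sum_{i\in\Delta_H}\epsilon_i^2=o(nR_H)$ uniformly.*

*Proof.* In setting (c), use (A.5). In the other settings $L=O(\ell_n)$. If $p=2$, all the sets are eventually empty, by (3.3).

Let $p>2$, and put $k_1=\ell_n/\log n$ and $T_1=(n/k_1)^{1/p}\ge n^c$. The definition of $\ell_n$ gives
$$D_1:=k_1T_1^2=\begin{cases}D&\text{if }\rho\le a,\\ n/\ell_n&\text{if }\rho>a.\end{cases}\tag{A.13}$$
If $\Delta\ne\emptyset$, then $m\le C\ell_n$, and so $nR\ge cD_1$ by (A.5).

Fix $\eta,\delta\in(0,1)$. As in (A.9), the errors with $|\epsilon_i|>\delta T_1$ have a sum of squares $o(D_1)$ a.s. For the others, (A.2) gives
$$\mathbb P'\Big(\sum_{i\in\Delta}\epsilon_i^2\mathbf 1\{|\epsilon_i|\le\delta T_1\}\ge\eta nR\Big)\le\Big\{C_\eta\Big(\frac{\log n}{T_1^2}+\frac1m\Big)\Big\}^{\eta nR/(\delta T_1)^2}.$$
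The base tends to zero. If $m\ge T_1^{(p-2)/2}$, the base is at most $n^{-c}$ and the exponent is at least $c\eta k_1/\delta^2$. Otherwise the exponent is at least $c\eta n/(mT_1^2)\ge c\eta k_1T_1^{(p-2)/2}$. Since $L=O(k_1\log n)$, a small $\delta$ makes the probability at most $e^{-3L}$ in both cases. □

Define the centred criterion $\mathcal C(H)=nCV(H)-\sum_iW_i\epsilon_i^2$.

**Lemma 9.** *Under the conditions of Theorem 1, $\mathcal C(H)\ge(1-o(1))nR_H$ uniformly. If each $\mathcal H_n$ has a single element, then $\mathcal C(H)/(nR_H)\to1$ a.s.*

*Proof.* Fix $\theta\in(0,1/4)$. Write $g_{1,i},g_{2,i},g_{3,i}$ for the quantities $g_i$ attached to $\psi_1,\psi_2,\psi_3$. Let $\Delta$ consist of the indices deleted in Lemma 6 and those with $\max_l|g_{l,i}|>\theta$. Uniformly, $\Delta$ satisfies the hypotheses of Lemma 8, and $|\Delta|=o(nR)$.

Let $G=\{i\notin\Delta:W_i>0\}$. For $i\in G$,
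$$f_i:=\frac1n\sum_{j\ne i}q(\chi_i,\chi_j)=1-\frac1n+g_{1,i}=1+O(\theta).$$
For $i\in G$ and $j\neq i$, put $A_{ij}=q(\chi_i,\chi_j)/(nf_i)$ and $\beta_i=B_i+g_{2,i}/f_i$. Set all other entries of $A$ and $\beta$ to zero. Then
$$\hat r^{-i}(\chi_i)-r(\chi_i)=\beta_i+(A\boldsymbol\epsilon)_i\qquad(i\in G).$$
With $\mathbf W=\operatorname{diag}(W_i)$, the indices in $G$ contribute to $\mathcal C(H)$ the amount
$$\beta^\top\mathbf W\beta+2u^\top\boldsymbol\epsilon+\boldsymbol\epsilon^\top F\boldsymbol\epsilon,\qquad u=(A^\top-\mathrm{Id})\mathbf W\beta,\quad F=A^\top\mathbf WA-2\mathbf WA.\tag{A.14}$$

Part 2 of Lemma 5, the Cauchy–Schwarz inequality and $|\Delta|=o(nR)$ give
$$\beta^\top\mathbf W\beta=n(b+v)+O(\theta nR).$$
Since $A$ has zero diagonal,
$$\sum_jF_{jj}\sigma_j^2=\sum_{i\in G}\frac{W_i}{f_i^2}\Big\{\Big(1-\frac1n\Big)z(\chi_i)+\frac{g_{3,i}}m\Big\}=n\int Wz\,dP+O(\theta n/m).$$
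The last step uses $|\Delta|=o(n)$ and Hoeffding's inequality for the bounded variables $mW_iz(\chi_i)$.

The entries of $A$ are at most $C/m$, and its row sums are at most one. Its column sums are at most $C$, by Lemma 6. Hence $|F_{ij}|\le CR$, the absolute row and column sums of $F$ are bounded, and
$$\|u\|_2^2\le CnR,\qquad\|u\|_\infty\le C\|\beta\|_\infty.$$
Each nonzero $\beta_i$ is a weighted average of the $r(\chi_j)-r(\chi_i)$. So $\|\beta\|_\infty\le C$ in all settings, and $\|\beta\|_\infty\le C\sqrt R$ in setting (b).

Multiply $u$ and $F$ by $cD/(nR)$, with $c$ small. By (A.5) and the lower bounds on $s$ stated after (A.8), they then satisfy the hypotheses of Lemma 7. Consequently (A.14) equals $nR(1+O(\theta))$ uniformly. When applying Lemmas 7 and 8, we replace $u,F,\Delta$ by $0,0,\emptyset$ wherever their hypotheses fail. This depends only on the curves and a.s. happens for finitely many $n$.

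The indices in $\Delta$ contribute at least $-\sum_{i\in\Delta}\epsilon_i^2$, which is $o(nR)$ by Lemma 8. For a single candidate, $L=\log n=o(m)$, so $\Delta$ is eventually empty. Let $\theta\to0$ along a sequence. □

*Proof of Theorem 1.* Apply Lemma 9 to $\mathcal H_n$ and to $\{H^*\}$. Almost surely,
$$(1-o(1))\,nR_{H^{CV}}\le\mathcal C(H^{CV})\le\mathcal C(H^*)=(1+o(1))\,nR_{H^*}.$$
Lemma 3 and the definition of $H^*$ complete the proof. □

### Appendix A.2. Proof of Theorem 2

**The curves and the candidates.** Let $V$ be a uniform sign and let $U_0,U_1,\dots$ be uniform on $[0,1]$, all independent. For an orthonormal sequence $(e_l)_{l\ge-1}$ of $L^2[0,1]$, put
$$\chi=Ve_{-1}+\sum_{l\ge0}2^{-l}U_le_l.$$
Let $\mathcal F$ be the compact set of these curves, and take $W=1$. The error is symmetric and independent of $\chi$, with variance $\sigma^2$.

Each candidate is a partition of $\mathcal F$ into equiprobable cells. Its semimetric is $0$ within a cell and $1$ between cells. Take $K=\mathbf 1_{[0,1]}$ and $h=1/2$. With $J$ cells, (3.2) holds with $\Phi=1/J$. If $r$ is constant on the cells, then $R=\sigma^2J/n$.

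Let $J_0=\lceil D/2\rceil$. The *reference* candidate $H_0$ has cells indexed by $(V,\lceil J_0U_0\rceil)$. The other candidates, called *rivals*, are indexed by $l\ge1$ and are all of one of two types.

- **Type I.** Here $r=0$, and the cells are indexed by $\lceil JU_l\rceil$. Condition (3.5) holds.
- **Type II.** Here $r(\chi)=V$. Put $V^l=-V$ if $U_l\le\pi$, in which case the curve is called *flipped*, and $V^l=V$ otherwise. The cells are indexed by $(V^l,\lceil J_0U_0\rceil)$, and $b_H=4\pi(1-\pi)$.

In both cases $r$ is constant on the cells of $H_0$. Lemma 9, in setting (b) with $p=2$, gives
$$\mathcal C(H_0)\sim\sigma^2D\quad a.s.\tag{A.15}$$
In each construction below, the number of cells lies between $n^c$ and $n^{1-c}$. By Lemma 3, the rivals have risk at least $(1+c)MISE(H_0)$. So (3.1)–(3.4) hold. It suffices to show that, a.s. for infinitely many $n$, some rival has $\mathcal C<\mathcal C(H_0)$. Outside the subsequences considered, we take $\mathcal H_n=\{H_0\}$.

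Consider a cell $\nu$ containing $N_\nu\ge2$ observations, and any number $y_\nu$. Let $S_\nu$ and $Q_\nu$ be the sums of $Y_i-y_\nu$ and $(Y_i-y_\nu)^2$ over the cell. Its contribution to $nCV$ is
$$\Big(\frac{N_\nu}{N_\nu-1}\Big)^2\Big(Q_\nu-\frac{S_\nu^2}{N_\nu}\Big)\le Q_\nu+\frac{6Q_\nu-S_\nu^2}{N_\nu}.\tag{A.16}$$
For type I we take $y_\nu=0$. For type II we take the value of $V^l$ on the cell. If every cell contains at least $m/2$ observations, this gives
$$nCV\le\Big(1+\frac{12}m\Big)\Big\{\sum_i\epsilon_i^2+4\sum_{i\text{ flipped}}(1+V_i\epsilon_i)\Big\}.\tag{A.17}$$

Let $\mathcal G$ be generated by $(\epsilon_i,V_i,U_{i0})_{i\ge1}$. In Cases 1–4 we use the rivals $l=1,\dots,M_n-1$. Given $\mathcal G$, their allocations of the observations are independent and identically distributed. Suppose that an event concerning one allocation has conditional probability at least $M_n^{-1/2}$, with $M_n\to\infty$. Then some rival realizes it with probability tending to one. The allocation of the first such rival has the original law conditioned on that event.

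We study this rival. All statements in Cases 1–4 hold with probability tending to one along a subsequence. This is enough, because $\mathbb P(\limsup E_n)\ge\limsup\mathbb P(E_n)$.

**Case 1: $\log M_n\ge cD$ along a subsequence.** Let $\epsilon$ be a uniform sign. Use type I with $J$ even and $J\sim(1+\eta)D$. Let $n_\pm$ be the numbers of positive and negative errors, and let $t=\lceil\sqrt{\eta nJ}\rceil$.

Require that the first $J/2$ cells receive in total exactly $\lfloor n_+/2\rfloor+t$ positive errors and $\lfloor n_-/2\rfloor-t$ negative ones. By Stirling's formula, this has probability at least $n^{-2}e^{-Ct^2/n}$. That exceeds $M_n^{-1/2}$ for a small fixed $\eta$.

Condition also on which observations go to each half of the cells. Each half has $n'=n/2+O(1)$ observations, allocated independently and uniformly. The sum of its errors is $\pm2t(1+o_P(1))$. Within a half,
$$\sum_\nu S_\nu^2=n'+2\sum_{i<i'}\epsilon_i\epsilon_{i'}\mathbf 1\{i,i'\text{ share a cell}\}.$$
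The indicators are pairwise independent with mean $2/J$. So this sum has conditional mean $n(1/2+8\eta+o_P(1))$ and variance $O(n^2/J)$. All cells have $Q_\nu=N_\nu\sim n/J$. The left side of (A.16) now gives
$$\mathcal C=\{2-(1+16\eta)+o_P(1)\}J.$$
This is smaller than (A.15), because $(1-16\eta)(1+\eta)<1$.

**The error law for Cases 2–4.** Let $\lambda_n=\ell_n$, or let $\lambda_n=\ell_n'$ with $\rho\le1-1/p$. Suppose that $(\log M_n)/\lambda_n$ is unbounded. Fix a constant $\gamma$, large enough in terms of $p$. Choose increasing integers $n_j\ge e^j$ with $\log M_{n_j}\ge j^{\gamma+1}\lambda_{n_j}$, and put
$$k_j=j^\gamma\lambda_{n_j}/\log n_j,\qquad T_j=\{n_j/(j^2k_j)\}^{1/p}.$$
Since $\log n\le\lambda_n\le n^{1-c}$, we can take $n_j$ so large that $k_j/n_j\le4^{-j}$ and $T_j$ increases strictly to infinity.

Let $\epsilon$ take each of the values $\pm T_j$ with probability $k_j/n_j$, and the value $0$ otherwise. Then $\mathbb E|\epsilon|^p=2\sum j^{-2}<\infty$.

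We work at $n=n_j$ and write $k,T$ for $k_j,T_j$. The set $I=\{i\le n:\epsilon_i=T,\ V_i=-1\}$ satisfies $k/4\le|I|\le k$. Also $\sum_i\epsilon_i^2=O(n)$. Each event required below has conditional probability at least
$$\exp(-k\log n-2\lambda_n)\ge M_n^{-1/2}.$$

**Case 2: $\lambda_n=\ell_n$ and $p>2$.** Use type I with $J=\lceil jD_1\rceil$, where $D_1\ge D$ is given by (A.13). Then $m=n/J\le\ell_n$. Require that the first cell contain exactly the observations in $I$. This has probability at least $J^{-k}e^{-2m}$.

The first cell is predicted without error, so it contributes $-|I|T^2$ to $\mathcal C$. All other cells contain at least $m/2$ observations. By (A.16),
$$\mathcal C\le-kT^2/4+CJ.$$
This is negative, since $kT^2=j^{\gamma(1-2/p)-4/p}D_1$.

**Case 3: $\lambda_n=\ell_n$ and $p=2$.** Here $k=j^\gamma$ and $kT=j^{\gamma/2-1}\sqrt n$. Use type I with $J=\lceil jD\rceil$. Require that the first cell contain $I$, which has probability at least $J^{-k}$.

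All cells contain between $m/2$ and $2m$ observations. The conditional mean of $S_1$ is $|I|T(1-1/J)+J^{-1}\sum_i\epsilon_i$, and its conditional variance is $O(m)$. Hence $S_1\ge kT/8$. By (A.16),
$$\mathcal C\le CJ-(kT)^2/(128m)=(C-j^{\gamma-2}/128)J<0.$$

**Case 4: $\lambda_n=\ell'_n$ and $\rho\le1-1/p$.** Use type II with $\pi=jD/n$. Require that every observation in $I$ be flipped, which has probability at least $\pi^k$.

Each cell of $H_0$ contains at least $3m/4$ observations outside $I$. These are flipped independently with probability $\pi\to0$. Thus each cell of the rival contains at least $m/2$ observations.

By Markov's inequality, the flipped observations outside $I$ contribute $O_P(jD)$ to the sum in (A.17). Those in $I$ contribute $-|I|(T-1)$. Since $kT=j^{\gamma(1-1/p)-2/p}D$, we obtain $\mathcal C\le-kT/2+CD<0$.

**Case 5: $\rho>1-1/p$, with two candidates.** Choose $p'$ with $p<p'<1/(1-\rho)$. Let $\epsilon$ be symmetric with $\mathbb P(|\epsilon|>t)=t^{-p'}$ for $t\ge1$. At sample size $n$, use the single type II rival $l=n$, with $\pi=n^{-\rho}\log n$.

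Let $i_n$ maximize $-V_i\epsilon_i$ over $i\le n$. The probability that this maximum is below $D\log^2n$ is at most $\exp\{-n(D\log^2n)^{-p'}/2\}$, which is summable. So a.s., for all large $n$, the maximum is at least $D\log^2n$. Likewise, all cells eventually contain at least $m/2$ observations.

Let $E_n$ be the event that $i_n$ is flipped and that
$$\sum_{i\ne i_n,\ i\text{ flipped}}(1+|\epsilon_i|)\le2\pi\sum_{i\le n}(1+|\epsilon_i|).$$
Given $\mathcal G$, the $E_n$ are independent, because they involve different coordinates of the curves. By Markov's inequality, each has conditional probability at least $\pi/2$. These probabilities have a divergent sum, so $E_n$ occurs infinitely often a.s. For such large $n$, (A.17) gives
$$\mathcal C\le-4D\log^2n+CD\log n<0.$$

**End of the proof.** If the growth condition of (a) fails, then $(\log M_n)/\ell_n$ or $(\log M_n)/\ell'_n$ is unbounded, and one of Cases 2–5 applies. If that of (b) fails, one of Cases 1–3 applies, and (3.5) holds because $r=0$. If that of (c) fails, Case 1 applies, and its errors are bounded. □
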